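\documentclass[11pt]{scrartcl}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Pareto Optimality in Approval-Based Interval Domains: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In approval-based multiwinner voting, a committee fails Pareto optimality whenever one of its members is dominated by an unelected candidate.
Sch\"unke proved the converse for the Candidate Interval and Voter Interval domains, a property he calls \emph{Single Dominance Only}.
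We give one short, direct proof for both domains.
In a single pass over the voters, we choose positive weights under which the supporters of each member weigh at least~$1$ and the supporters of each non-member weigh at most~$1$.
The committee then maximizes a weighted sum of utilities, so it is Pareto optimal.
The proof uses no minimal counterexample, no cases on how intervals overlap, and no outside result.
It applies unchanged to every instance with a totally balanced approval matrix, where it also yields fractional Pareto optimality.
\end{abstract}

\section{Introduction}

In approval-based multiwinner voting, each voter names the candidates they find acceptable, and a committee of a prescribed size is elected.
A reading group, for example, might choose three books this way, each reader hoping to approve as many of the three as possible.
A modest demand on the outcome is \emph{Pareto optimality}: no other selection of three books should be better for some reader and worse for none.

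One kind of failure is easy to spot.
If an unchosen book is approved by all supporters of a chosen book and by someone else too, then swapping the two is an improvement.
In general, however, an improvement may require several swaps at once, and deciding whether a committee is Pareto optimal is coNP-complete \citep{AM20}.

This difficulty disappears in two restricted domains of \citet{EL15}.
Under \emph{Candidate Interval}, the candidates can be lined up so that every ballot is contiguous.
Under \emph{Voter Interval}, the voters can be lined up so that the supporters of every candidate are contiguous.
\citet[Theorems 3.3 and 3.4]{Sch26} showed that, in either domain, a committee that no single swap improves is Pareto optimal.
He named this property \emph{Single Dominance Only} (SDO).
His results for these domains on committee monotonicity, on reconfiguration, and on combining efficiency with proportionality all rest on it.

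\subsection{Our Contribution}

We give a simpler proof of this characterization.
It covers both domains and all committee sizes, and it allows empty ballots, unapproved candidates, and candidates with identical supporters.

The original proof treats the two domains separately.
Each time, it takes a smallest set of non-members that dominates a part of the committee and derives a contradiction.
For Candidate Interval this requires an auxiliary lemma and two levels of case distinctions.
For Voter Interval it requires four cases on the relative position of two intervals.

We do not analyze a dominating set at all.
Instead, we write down voter weights that certify Pareto optimality against all rival committees at once.
The interval structure enters only through one observation about numbering the voters (Lemma~\ref{lem:nested}).
After that, a greedy rule defines the weights and a geometric series verifies them (Theorem~\ref{thm:sdo}).
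The complete proof is in Section~\ref{sec:characterization}.

Section~\ref{sec:implications} records two by-products.
The weights also rule out domination by fractional committees, and the required numbering exists in some larger domains.

\subsection{Related Work}

Apart from \citet{Sch26}, the closest work is that of \citet{BBFGO26} on fractional Pareto optimality.
Using classical results of \citet{Geo68} and \citet{Ise74}, they show that a committee is fractionally Pareto optimal exactly if it consists of the highest-scoring candidates under some positive voter weights.
They further show that SDO, together with a closure requirement, makes the fractional and ordinary notions coincide, and that the linearly consistent domain of \citet{PS22} meets these conditions.
That domain contains both interval domains.
Hence a statement covering both domains is already known, and so is the existence of certifying weights there.
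The route they describe leads from SDO to fractional Pareto optimality, from which weights are obtained by linear programming.
We construct the weights first, by hand, and read off both properties from them.
This comparison concerns their overall route; we have not examined the details of their proof for linearly consistent instances.

Domination between single candidates is also used by \citet{DBWBE25}, \citet{LS26}, and \citet{ALSV26} to compute optimal committees in interval domains.

Two of our ingredients come from combinatorial optimization.
The numbering of the voters is a nest point elimination order \citep{BK80}, read backwards.
Meeting each covering constraint at the last possible moment is the textbook method for piercing intervals, and greedy algorithms of this kind for totally balanced matrices are due to \citet{Far84} and \citet{HKS85}.
What we add is a lower bound of $2^{-i}$ on the weight of voter~$i$, and the observation that a candidate can then exceed the covering threshold only by dominating a committee member.

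\section{Preliminaries}

We write $[i] = \{1, \dots, i\}$.
A \emph{voting instance} $(C, V, \mathcal{A}, k)$ consists of a finite set $C$ of candidates, a set $V = [n]$ of voters, a profile $\mathcal{A} = (A_1, \dots, A_n)$ of ballots $A_i \subseteq C$, and a committee size $k$.
The \emph{supporters} of a candidate $c$ are the voters in $V(c) = \{i \in V : c \in A_i\}$.
If there are any, we call $\max V(c)$ the \emph{last supporter} of $c$.
A \emph{committee} is any set $W \subseteq C$; our statements hold for committees of every size, so $k$ plays no further role.

A committee $D$ \emph{dominates} $W$ if $\lvert A_i \cap D \rvert \geq \lvert A_i \cap W \rvert$ for all voters $i$, with strict inequality for at least one.
The committee $W$ is \emph{Pareto optimal} if no committee of the same size dominates it.
A candidate $d$ \emph{dominates} a candidate $c$ if $\{d\}$ dominates $\{c\}$, that is, if $V(c) \subsetneq V(d)$.

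An instance satisfies \emph{Candidate Interval} if some total order $\preceq$ on $C$ makes every ballot $A_i$ an interval.
It satisfies \emph{Voter Interval} if some total order on $V$ makes every set $V(c)$ an interval.
The empty set counts as an interval.

\section{Restricted Domains}

\subsection{Characterization of Pareto optimality}
\label{sec:characterization}

We begin with the property to be proved and the one structural feature that its proof needs.

\begin{definition}[\citealp{Sch26}]
An instance satisfies \emph{Single Dominance Only (SDO)} if its Pareto optimal committees are exactly the committees $W$ such that no $d \in C \setminus W$ dominates any $c \in W$.
\end{definition}

\begin{definition}
A numbering $1, \dots, n$ of the voters is \emph{nested} if, whenever a voter $i$ approves candidates $c$ and $d$, one of the sets $V(c) \cap [i]$ and $V(d) \cap [i]$ contains the other.
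\end{definition}

\subsubsection{Candidate Interval and Voter Interval}

\begin{lemma}
\label{lem:nested}
Every instance satisfying Candidate Interval or Voter Interval has a nested numbering.
\end{lemma}

\begin{proof}
For Candidate Interval, number the voters from left to right by their leftmost approved candidate, with empty ballots first and ties broken arbitrarily.
Let voter $i$ approve $c$ and $d$, where $c \preceq d$.
If a voter $j \leq i$ approves $d$, then $\min A_j \preceq \min A_i \preceq c \preceq d$, so $j$ approves $c$ as well.

For Voter Interval, number the voters along the given order.
If voter $i$ approves $c$ and $d$, then $V(c) \cap [i]$ and $V(d) \cap [i]$ are both intervals ending at $i$, so one contains the other.
\end{proof}

\subsubsection{Weighting the Voters}

We first describe the idea.
Every voter receives a small base weight, and the last supporter of each committee member tops up that member's total to $1$ if necessary.
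The base weights halve from one voter to the next, so each voter outweighs the base weights of all later voters combined.
A candidate who misses one supporter of a member therefore cannot make up for it with later base weights.
Figure~\ref{fig:example} shows an example.

\begin{theorem}
\label{thm:sdo}
Every instance with a nested numbering satisfies SDO.
\end{theorem}

\begin{proof}
If $d \notin W$ dominates $c \in W$, then replacing $c$ by $d$ gives a committee that dominates $W$.

Conversely, suppose that every candidate who dominates a member of $W$ belongs to $W$.
We may assume that every member has a supporter, since otherwise $W$ contains all approved candidates and is clearly Pareto optimal.

We assign a weight $w_i$ to each voter $i$ and call $s(c) = \sum_{i \in V(c)} w_i$ the \emph{score} of candidate $c$.
For $i = 1, \dots, n$ in the nested order:
\begin{quote}
\emph{Let $w_i$ be the smallest number such that $w_i \geq 2^{-i}$ and every member of $W$ with last supporter $i$ has score at least $1$.}
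\end{quote}
These scores involve only $w_1, \dots, w_i$, so the rule is well defined.
In the end, all weights are positive and every member has score at least $1$.

We claim that every candidate $d$ with $s(d) > 1$ belongs to $W$.
As $\sum_{j=1}^n 2^{-j} < 1$, some supporter $i$ of $d$ has $w_i > 2^{-i}$.
Take the largest such $i$.
By the minimality of $w_i$, some $c \in W$ with last supporter $i$ has $s(c) = 1$.
Each supporter $j > i$ of $d$ has weight $2^{-j}$, and these weights sum to less than $2^{-i}$.
Hence
\[
    \sum_{j \in V(d) \cap [i]} w_j \;>\; 1 - 2^{-i}.
\]
Every proper subset of $V(c)$, in contrast, weighs at most $1 - 2^{-i}$, because each supporter of $c$ weighs at least $2^{-i}$.
So $V(d) \cap [i]$ is not a proper subset of $V(c) = V(c) \cap [i]$.
Since $i$ approves both $c$ and $d$, nestedness gives $V(c) \subseteq V(d)$.
The inclusion is strict because $s(c) < s(d)$.
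Thus $d$ dominates $c$, and $d \in W$ as claimed.

Members therefore score at least $1$ and non-members at most $1$.
For every committee $D$ with $\lvert D \rvert = \lvert W \rvert$, it follows that
\[
    \sum_{i \in V} w_i \bigl( \lvert A_i \cap D \rvert - \lvert A_i \cap W \rvert \bigr)
    = \sum_{d \in D \setminus W} s(d) - \sum_{c \in W \setminus D} s(c)
    \leq \lvert D \setminus W \rvert - \lvert W \setminus D \rvert = 0.
\]
As all weights are positive, $D$ does not dominate $W$.
\end{proof}

Lemma~\ref{lem:nested} and Theorem~\ref{thm:sdo} together give the characterization.

\begin{corollary}[{\citealp[Theorems 3.3 and 3.4]{Sch26}}]
\label{cor:main}
Every instance satisfying Candidate Interval or Voter Interval satisfies SDO.
\end{corollary}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.3, yscale=0.55]
    \draw[fill=orange!25] (0,0) rectangle (2,1); \node at (0.5,0.5) {$c_1$};
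    \draw[fill=orange!25] (2,1) rectangle (4,2); \node at (2.5,1.5) {$c_2$};
    \draw[fill=blue!15]   (1,2) rectangle (3,3); \node at (1.5,2.5) {$d_1$};
    \draw[fill=blue!15]   (3,3) rectangle (5,4); \node at (3.5,3.5) {$d_2$};
    \node at (6,4.5) {score};
    \node at (6,0.5) {$1$};
    \node at (6,1.5) {$1$};
    \node at (6,2.5) {$5/8$};
    \node at (6,3.5) {$29/32$};
    \node[anchor=east] at (0,-0.7) {voter};
    \node[anchor=east] at (0,-1.7) {weight};
    \foreach \x in {1,...,5} \node at (\x-0.5,-0.7) {$\x$};
    \node at (0.5,-1.7) {$1/2$};
    \node at (1.5,-1.7) {$1/2$};
    \node at (2.5,-1.7) {$1/8$};
    \node at (3.5,-1.7) {$7/8$};
    \node at (4.5,-1.7) {$1/32$};
\end{tikzpicture}
\caption{The weights for $W = \{c_1, c_2\}$. Only voters $2$ and $4$ exceed their base weight. Compared with $c_2$, candidate $d_2$ loses voter $3$ and gains the lighter voter $5$, so its score stays below $1$.}
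\label{fig:example}
\end{figure}

\subsection{Implications of the Proof}
\label{sec:implications}

Nothing in this subsection is needed for Corollary~\ref{cor:main}.

\paragraph{Fractional Committees}
A \emph{fractional committee} of size $\lvert W \rvert$ is a vector $p \in [0,1]^C$ whose entries sum to $\lvert W \rvert$.
It gives voter $i$ the utility $\sum_{c \in A_i} p_c$.
The committee $W$ is \emph{fractionally Pareto optimal} if no such $p$ gives every voter $i$ at least $\lvert A_i \cap W \rvert$ and some voter strictly more.

\begin{corollary}
\label{cor:fractional}
In an instance with a nested numbering, every Pareto optimal committee is fractionally Pareto optimal.
\end{corollary}

\begin{proof}
Let $W$ be Pareto optimal.
If it contains all approved candidates, no voter can gain.
Otherwise, the proof of Theorem~\ref{thm:sdo} provides positive weights, and every fractional committee $p$ of size $\lvert W \rvert$ satisfies
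\[
    \sum_{i \in V} w_i \Bigl( \sum_{c \in A_i} p_c - \lvert A_i \cap W \rvert \Bigr)
    = \sum_{d \notin W} s(d)\, p_d - \sum_{c \in W} s(c) (1 - p_c)
    \leq \sum_{c \in C} p_c - \lvert W \rvert = 0. \qedhere
\]
\end{proof}

\paragraph{Larger Domains}
An instance is \emph{linearly consistent} \citep{PS22} if the voters can be numbered and the candidates ordered so that, for $j < i$ and $c \prec d$, the approvals $c \in A_i$ and $d \in A_j$ imply $c \in A_j$.

The \emph{approval matrix} is the $0/1$ matrix whose rows are the incidence vectors of the ballots.
It is \emph{totally balanced} if no square submatrix of order at least three is the vertex--edge incidence matrix of a cycle.
\citet{HKS85} proved that a $0/1$ matrix is totally balanced exactly if its rows and columns can be ordered so that
$\Gamma = \bigl(\begin{smallmatrix} 1 & 1 \\ 1 & 0 \end{smallmatrix}\bigr)$
is not a submatrix.

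\begin{corollary}
If an instance is linearly consistent or has a totally balanced approval matrix, then it satisfies SDO and its Pareto optimal committees are fractionally Pareto optimal.
\end{corollary}

\begin{proof}
In the first case, take the numbering and order from the definition.
In the second, arrange the matrix without $\Gamma$, number the voters from the bottom row upwards, and order the candidates from left to right.
Either way, if voter $i$ approves $c$ and $d$ with $c \prec d$, then every voter $j < i$ who approves $d$ also approves $c$.
The numbering is thus nested, so Theorem~\ref{thm:sdo} and Corollary~\ref{cor:fractional} apply.
\end{proof}

For linearly consistent instances, this recovers the result of \citet{BBFGO26}.

\section{Conclusion \& Outlook}

Candidate Interval and Voter Interval instances satisfy Single Dominance Only for a common reason: their voters have a nested numbering, along which certifying weights can be chosen greedily.
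The consequences that \citet{Sch26} derives from SDO alone therefore hold for every instance with such a numbering.

The method cannot certify a committee that is Pareto optimal but not fractionally so, and such committees exist in the unrestricted domain \citep{BBFGO26}.
It would be interesting to know which natural domains beyond the totally balanced one admit equally explicit weights.

\end{document}
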